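\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{$\eps$-Strong simulation of the L\'evy path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an iterative algorithm that encloses the path of a real L\'evy process between nested step functions. After $n$ iterations the two functions are, with probability one, at most $\eps=2^{-n}$ apart in the supremum norm. The algorithm works from the characteristic triplet and applies whenever the L\'evy measure has Blumenthal--Getoor index below $2$. Its expected cost is at most $1+h(\eps)$ times a power of $\log(1/\eps)$, where $h$ is Pruitt's function. We show that every enclosure by step functions costs at least a constant times $h(\eps)$, even if its width is measured only in mean and in $L_1$. The logarithmic factor disappears if there is a Brownian part, or if the L\'evy density is monotone and its tail is regularly varying with index in $(-2,0)$. In particular, the $L_1$ rate $\K^{-1/2}$ obtained by Beskos, Peluchetti and Roberts for Brownian motion, $\K$ being the cost, extends to the optimal supremum-norm rate $\K^{-1/\alpha}$ for all strictly $\alpha$-stable processes, $0<\alpha\le2$.
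\end{abstract}

\section{Introduction}

L\'evy processes are the basic models for noise with jumps. Those most used in applications, such as the stable, tempered stable and normal inverse Gaussian processes, jump infinitely often in every time interval, and their paths frequently have infinite variation. A computer can only hold a finite summary of such a path. It is natural to ask for a summary that locates the whole path with certainty, can be sharpened on request, and is cheap to produce.

For Brownian motion such a summary was given by Beskos, Peluchetti and Roberts \cite{BPR}. Their $\eps$-strong algorithm generates step functions $X^{\downarrow}(n)$, $X^{\uparrow}(n)$ such that, almost surely,
\begin{equation}\label{eq:nested}
X^{\downarrow}_t(n)\le X^{\downarrow}_t(n+1)\le X_t\le X^{\uparrow}_t(n+1)\le X^{\uparrow}_t(n),\qquad t\in[0,1].
\end{equation}
They prove that the gap tends to zero uniformly, and that its mean $L_1$ norm is $\bigO(\K^{-1/2})$ at cost $\K$. As their time grid is uniform, the largest gap is at least of order $(\log\K/\K)^{1/2}$. The idea has since been carried to diffusions with finitely many jumps \cite{PJR}, reflected Brownian motion \cite{BC}, multidimensional diffusions \cite{BCD} and fractional Brownian motion \cite{CDN}. Skeletons made of exit times \cite{CH,DH} attain a uniform error $\eps$ for the Brownian path with $\bigO(\eps^{-2})$ points, for a tolerance fixed in advance.

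Less is known under infinite jump activity. Gonz\'alez C\'azares, Mijatovi\'c and Uribe Bravo \cite{GMU} give fast $\eps$-strong algorithms for the convex minorant of a stable process; these do not enclose the path itself. Schemes of $\eps$-strong type for L\'evy-driven equations were announced in the lecture \cite{Dong}. We know of no written cost analysis for them, and our concern is the cost rather than mere existence. The usual device is to list the jumps above a cut-off $\delta$ and to neglect the compensated remainder. For $\alpha$-stable small jumps this takes $\delta^{-\alpha}$ operations and leaves an error of order $\delta^{1-\alpha/2}$, so accuracy $\eps$ costs $\eps^{-2\alpha/(2-\alpha)}$. A Gaussian substitute for the remainder does much better on average \cite{AR,Der,Fou}, but it gives no almost sure bound and no way of refining a realised path.

In this paper $X$ is a real L\'evy process with triplet $(b,\sigma^2,\nu)$, the jumps in $(-1,1)$ being compensated. Pruitt's function \cite{Pru} is
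\begin{equation}\label{eq:h}
h(r)=\frac{\sigma^2}{r^2}+\frac{|b_r|}{r}+\int\Bigl(1\wedge\frac{x^2}{r^2}\Bigr)\nu(\dd x),\qquad
b_r=b+\int x\,(\mathrm I_{|x|<r}-\mathrm I_{|x|<1})\,\nu(\dd x).
\end{equation}
Our standing assumption is that the Blumenthal--Getoor index of $\nu$ is below $2$: for known constants $p\in(0,2)$ and $C_\nu$,
\begin{equation}\label{eq:index}
\bar\nu(r):=\nu(\{|x|\ge r\})\le C_\nu r^{-p},\qquad 0<r\le1 .
\end{equation}
The measure $\nu$ may be asymmetric, atomic or singular. We construct step functions that satisfy \eqref{eq:nested} and
\begin{equation}\label{eq:width}
\sup_{t\in[0,1]}\bigl(X^{\uparrow}_t(n)-X^{\downarrow}_t(n)\bigr)\le\eps:=2^{-n}\qquad\text{almost surely.}
\end{equation}
The total cost $\K_n$ of the first $n$ iterations obeys
\[
\E[\K_n]\le C\,n^{c}\,\bigl(1+h(\eps)\bigr),
\]
with an absolute exponent $c$ (Theorem~\ref{thm:main}). The bound improves to $\E[\K_n]\le C\,h(\eps)$ when $\sigma>0$, and also under the following condition, which the three families named above satisfy.
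\begin{itemize}
\item[(M)] On each of $(-1,0)$ and $(0,1)$, $\nu$ has a density that is nonincreasing in $|x|$, and $\bar\nu$ is regularly varying at $0$ with index $-\alpha$ for some $\alpha\in(0,2)$.
\end{itemize}
Conversely, step functions that enclose $X$ with mean $L_1$ gap $\eps$ need at least a constant times $h(\eps)$ steps on average (Proposition~\ref{prop:lower}). For a strictly $\alpha$-stable process the optimal cost is therefore of order $\eps^{-\alpha}$. At $\alpha=3/2$ this is $\eps^{-3/2}$, against $\eps^{-6}$ for truncation. The case $\nu=0$ gives the rate of \cite{BPR}, with an almost sure uniform bound in place of the mean $L_1$ bound.

To reach this cost the algorithm has to account for most of the relevant jumps without generating them. It counts jumps in dyadic rectangles of time and size, and attaches to each time interval a \emph{layer}: a bound, drawn in advance, on the effect of all the counts that have not been drawn yet. Several ingredients are borrowed. The binomial and hypergeometric splitting of rectangles comes from strong approximation theory \cite{KMT,Tus}. Bounding infinitely many unseen variables in advance is the idea behind the record-breaker method \cite{BC,BCD}; we make it local using the top-down sampling of extrema from \cite{MTM}. Our generator for counts modifies that of Devroye \cite{Dev87}. Cutting a monotone density into rectangles, and adding uniform variables digit by digit, are classical devices; see \cite{Dev86}.

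Section~\ref{sec:layers} introduces the counts and the layers. Section~\ref{sec:component} uses them to approximate a compound Poisson process with jumps of comparable size. Section~\ref{sec:levy} assembles the algorithm and proves the upper and lower bounds. The sampling methods on which the layers rest are developed in Section~\ref{sec:dist}. Section~\ref{sec:app} treats unbiased estimation, and Section~\ref{sec:conc} records what remains open.

\section{Layers and operations}\label{sec:layers}

We use the real-number model of \cite{Dev86}. Arithmetic, comparison, rounding, memory access, a uniform draw, and an evaluation of $\exp$, $\log$ or the gamma function each cost one unit. So does a call to $\nu(A)$ or $\int_A x\,\nu(\dd x)$ for an interval $A\subset(-1,1)$ bounded away from $0$. The jumps with $|x|\ge1$ have known rate and can be sampled at unit cost. No sampler or density for the increments of $X$ is assumed.

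We write $\|\cdot\|$ for the supremum norm on $[0,1]$, and $\ell(\eta)=1+|\log\eta|$. The constants implied by $\lesssim$ and $\bigO$ are absolute, except in Sections~\ref{sec:levy} and~\ref{sec:app}, where they may depend on the triplet, $p$ and $C_\nu$.

\subsection{Seeds and their bounds}

The path will be a fixed function of countably many independent seeds, of which the algorithm inspects finitely many. The seeds sit on the tree $\mathbb T$ of finite words in the letters $0,1,*$, and $|v|$ is the length of the word $v$. Call a law \emph{admissible} if it is standard normal, Poisson, binomial or hypergeometric. The next result is proved in Section~\ref{sec:dist}.

\begin{prop}\label{prop:seeds}
There are random elements $(\omega_v,\Theta_v)$, $v\in\mathbb T$, and a map $Z$ with the following properties.
\begin{itemize}
\item[(i)] The seeds $\omega_v$ are i.i.d., and $Z(\pi,\omega_v)$ has law $\pi$ for every admissible $\pi$.
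\item[(ii)] The variables $\Theta_v\ge1$ have a common law with finite moments of all orders. If $v$ is a prefix of $u$, then $\Theta_u\le(1+|u|-|v|)\,\Theta_v$.
\item[(iii)] For every admissible $\pi$, with mean $\bar z$ and standard deviation $s$,
\[
|Z(\pi,\omega_v)-\bar z|\le\tfrac12\Theta_v(1+s).
\]
\item[(iv)] The family can be generated from the root outwards. Once the parent of $v$ has been visited, a visit to $v$ costs $\bigO(1)$ and reveals $\Theta_v$. After that, $Z(\pi,\omega_v)$ can be computed at cost $\bigO(\Theta_v)$.
\end{itemize}
\end{prop}

The three discrete laws have $s^2\le\bar z$. For them, (iii) implies
\begin{equation}\label{eq:root}
\bigl|\sqrt{Z}-\sqrt{\bar z}\bigr|\le\Theta_v .
\end{equation}
Indeed, the left side is at most $|Z-\bar z|/\sqrt{\bar z}$, which suffices if $\bar z\ge1$, and at most $|Z-\bar z|^{1/2}$, which suffices otherwise. If $Z$ is a binomial or hypergeometric number of successes, the number of failures has a law of the same type, the same variance and the opposite deviation. Hence it satisfies \eqref{eq:root} too, with its own mean.

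\subsection{Refining and bisecting the counts}

Write $x\in[1,2)$ in binary as $x=\sum_{m\ge0}2^{-m}d_m(x)$, so that $d_0=1$. A \emph{cell} of depth $m$ is a half-open dyadic subinterval of $[1,2)$ of length $2^{-m}$. A \emph{component} is a finite measure $\mu$ on $[1,2)$ whose value on any cell can be computed at cost $\bigO(1)$, together with an \emph{order} $k\in\{0,1,\dots,\infty\}$. If $k<\infty$, we require $\mu$ to have constant density on each cell of depth $k$. The digits after the $k$th are then independent fair bits. Order $\infty$ imposes no restriction.

Let $\lambda$ be the mass of $\mu$, and let $\Lambda$ be the least power of $2$ with $\Lambda\ge\lambda\vee1$. Consider a Poisson process of points $(t,x)$ in $(0,1]\times[1,2)$ with intensity $\dd t\,\mu(\dd x)$. Let $P^m_t$ count the points up to time $t$ with $d_m(x)=1$, and put $\lambda_m=\mu(\{d_m=1\})$. The compound Poisson process of the component and its centred version are
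\begin{equation}\label{eq:digits}
Y_t=\sum_{m\ge0}2^{-m}P^m_t,\qquad \widetilde Y_t=\sum_{m\ge0}2^{-m}(P^m_t-\lambda_mt).
\end{equation}

A \emph{split of level $m\ge1$} divides a set $A$ into $A^0=A\cap\{d_m=0\}$ and $A^1=A\cap\{d_m=1\}$. For $m\le k$ there is one split for each cell $A$ of depth $m-1$. For $m>k$ there is a single split, with $A=[1,2)$. Let $w_m$ be the number of splits of level $m$, and $w_0=1$. Thus $w_m\le2^m$ always, and $w_m=1$ for $m>k$.

Time is divided into dyadic intervals $I\subset(0,1]$, open on the left, of length $|I|\ge1/\Lambda$. Those of length $1/\Lambda$ are \emph{leaves}. We denote by $N_I(A)$ the number of points in $I\times A$ and abbreviate $N_I([1,2))$ to $N_I$. The subscript is omitted for $I=(0,1]$. Table~\ref{tab:counts} generates these counts. The counts for $A^0$, and for right halves, follow by subtraction.

\begin{table}[ht]
\caption{The rules that generate a component}\label{tab:counts}
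\smallskip
\begin{tabular}{@{}p{\textwidth}@{}}
\hline
\emph{Refine.} Draw $N\sim\mathrm{Poisson}(\lambda)$. For each split, draw $N(A^1)\sim\mathrm{Bin}(N(A),\mu(A^1)/\mu(A))$.\\[3pt]
\emph{Bisect} an interval $I$ with left half $I'$. Draw $N_{I'}\sim\mathrm{Bin}(N_I,1/2)$. For each split, draw $N_{I'}(A^1)$ as the number of marked items among $N_{I'}(A)$ items taken without replacement from $N_I(A)$ items, of which $N_I(A^1)$ are marked.\\[3pt]
\emph{Resolve} a leaf $I$. Give its $N_I$ points independent uniform times in $I$. For each split, choose a uniform subset of size $N_I(A^1)$ of its points in $A$, and assign them to $A^1$.\\
\hline
\end{tabular}
\end{table}

Each draw in the first two rules has its own seed, placed as follows. The component has a word $\gamma\in\mathbb T$. The interval $I$ with binary address $u$ (empty for $(0,1]$) sits at $\gamma0u$, and we write $\Theta_I=\Theta_{\gamma0u}$. The seeds for \emph{Refine} sit at $\gamma{*}z$ and those for bisecting $I$ at $\gamma0u{*}z$. Here $z$ is empty for the total count. For a split of level $m\le k$, $z$ is the letter $1$ followed by the $m-1$ digits of the cell, and for level $m>k$ it is $m$ zeros. A seed of level $m$ is thus $m+1$ generations below $\gamma$ or $\gamma0u$. Leaves are resolved with further independent uniform variables. Everything that is drawn is stored and reused.

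\begin{prop}\label{prop:law}
The rules of Table~\ref{tab:counts} define a Poisson process with intensity $\dd t\,\mu(\dd x)$.
\end{prop}

\begin{proof}
The total counts and the uniform times give a Poisson process of rate $\lambda$ on $(0,1]$. Take the splits in order of level, and condition on all the randomness used before the split of $A$. This fixes the times of the points in $A$. Suppose these points were marked independently with probability $\mu(A^1)/\mu(A)$. The number of marks would be binomial. Given their number in an interval, the marks there would form a uniform subset. The number in the left half would then be hypergeometric, and given that number the two halves would be independent. This is what the table does, with fresh seeds. So the digits up to the $k$th receive their successive conditional laws under $\mu/\lambda$, independently for different points, and later digits are independent fair bits.
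\end{proof}

\subsection{The layer of a time interval}

The \emph{chord} of a path on $I$ is the linear function that agrees with it at the two ends of $I$. Set
\[
F_m=(m+2)^2\sqrt{w_m},\qquad Q_{(0,1]}=13\,\Theta_\gamma^2,\qquad Q_I=\Theta_I^2+\frac{N_I}{\Lambda|I|}\quad\text{for }I\ne(0,1].
\]
By \eqref{eq:root} and Proposition~\ref{prop:seeds}(ii), $\sqrt N\le\sqrt\lambda+2\Theta_\gamma$ and $\Theta_{(0,1]}\le2\Theta_\gamma$. Hence $Q_I\ge\Theta_I^2+N_I/(\Lambda|I|)$ holds for $I=(0,1]$ as well. The count $N_I$ is Poisson with mean at most $\Lambda|I|$, and $\Lambda|I|\ge1$. Each moment of $Q_I$ is therefore bounded uniformly in $I$ and $\mu$.

\begin{prop}\label{prop:layer}
There is an absolute constant $C_0\ge1$ such that, almost surely, for all $m$ and $I$, the distance on $I$ between $P^m$ and its chord is at most
\begin{equation}\label{eq:layer}
\rho^m_I:=C_0F_m\sqrt{\Lambda|I|}\;Q_I .
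\end{equation}
Moreover, $|P^m_1-\lambda_m|\le\rho^m_{(0,1]}$.
\end{prop}

We call $\rho^m_I$ the \emph{layer} of digit $m$ on $I$. It can be computed before $I$ is bisected.

\begin{proof}
Let $I$ have left half $I'$, and put $\Delta(A)=|\sqrt{N_{I'}(A)}-\sqrt{N_I(A)/2}|$. By \eqref{eq:root}, $\Delta([1,2))\le2\Theta_I$. Consider a split of $A$ of level $m$ with $N_I(A)>0$. Let $B$ be either part, and let $\theta=N_I(B)/N_I(A)$. The hypergeometric count $N_{I'}(B)$ has mean $\theta N_{I'}(A)$, so \eqref{eq:root} gives
\[
\Delta(B)\le(m+2)\Theta_I+\sqrt\theta\,\Delta(A).
\]
If $N_I(A)=0$, then $\Delta(B)=0$. By induction, $\Delta(B)\le(m+2)^2\Theta_I$, and consequently
\[
|N_{I'}(B)-N_I(B)/2|\le2(m+2)^2\Theta_I\sqrt{N_I(B)} .
\]
The set $\{d_m=1\}$ is a disjoint union of $w_m$ such sets $B$. By the Cauchy--Schwarz inequality, the displacement $D_I$ of $P^m$ from its chord at the midpoint of $I$ satisfies
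\begin{equation}\label{eq:mid}
|D_I|\le2F_m\Theta_I\sqrt{N_I}.
\end{equation}
The same induction, applied to the binomial counts of \emph{Refine} with $\theta=\mu(B)/\mu(A)$, gives $|\sqrt{N(B)}-\sqrt{\mu(B)}|\le(m+2)^2\Theta_\gamma$. Hence
\[
|P^m_1-\lambda_m|\le F_m\Theta_\gamma(\sqrt N+\sqrt\lambda)\le4F_m\sqrt\Lambda\,\Theta_\gamma^2,
\]
which proves the last assertion.

Now let $t\in I$, and let $I=I_0\supset I_1\supset\dots\supset I_d$ be the dyadic intervals containing $t$, ending with a leaf. Thus $2^d=\Lambda|I|$. We have $\Theta_{I_i}\le(i+1)\Theta_I$ and $\sqrt{N_{I_{i+1}}}\le\sqrt{N_{I_i}/2}+2\Theta_{I_i}$, so
\[
\sqrt{N_{I_i}}\le2^{-i/2}\sqrt{N_I}+7i\,\Theta_I .
\]
The chords on $I_i$ and $I_{i+1}$ differ at $t$ by at most $|D_{I_i}|$. On the leaf, $P^m$ is within $N_{I_d}$ of its chord. By \eqref{eq:mid}, the distance to be bounded is at most
\[
\sum_{i<d}|D_{I_i}|+N_{I_d}\lesssim F_m\bigl(\Theta_I\sqrt{N_I}+(d+1)^3\Theta_I^2\bigr)+2^{-d}N_I\lesssim F_m2^{d/2}Q_I .\qedhere
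\]
\end{proof}

\section{$\eps$-Strong simulation of a component}\label{sec:component}

\subsection{A single digit}

Fix $m$ and a tolerance $\eta>0$. Call $I$ \emph{wide} if $\rho^m_I>\eta$, and call the digit \emph{active} if $(0,1]$ is wide. The procedure in Table~\ref{tab:digit} subdivides wide intervals only. It draws the total counts, the splits of level $m$ and, when $m\le k$, the splits of lower level. Sets that contain no points are skipped. For an active digit it returns a right-continuous piecewise linear function $\widehat P^m$, listed in time order. By Proposition~\ref{prop:layer}, $\|\widehat P^m-P^m\|\le\eta$.

\begin{table}[ht]
\caption{Approximation of the counting process of one digit}\label{tab:digit}
\smallskip
\begin{tabular}{@{}p{\textwidth}@{}}
\hline
\emph{Digit}$(m,\eta)$:\\
\quad 1. If $(0,1]$ is not wide, stop. Otherwise apply \emph{Refine}, and run Step 2 with $I=(0,1]$.\\
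\quad 2. \ i. If $I$ is not wide, let $\widehat P^m$ be the chord of $P^m$ on $I$.\\
\qquad\ ii. If $I$ is a wide leaf, resolve it and let $\widehat P^m=P^m$ on $I$.\\
\qquad iii. Otherwise bisect $I$, and run Step 2 on its left half and then on its right half.\\
\quad 3. Return $\widehat P^m$.\\
\hline
\end{tabular}
\end{table}

We refer to the test for activity as \emph{screening}. Its cost is counted separately in Section~\ref{sec:levy}.

\begin{prop}\label{prop:digit}
Let $x=C_0^2F_m^2\Lambda/\eta^2$. The digit is active with probability $\lesssim1\wedge x^2$. Apart from screening, the expected cost of \emph{Digit}$(m,\eta)$ is at most a constant times each of
\begin{equation}\label{eq:two}
(m+1)^2\,w_m\,(x\wedge x^2)\qquad\text{and}\qquad(m+1)^3\,\Lambda\,(1\wedge x^2).
\end{equation}
\end{prop}

\begin{proof}
Bisecting $I$ takes at most $(2w_m)\wedge(1+mN_I)$ draws. Each costs $\bigO((m+1)\Theta_I)$, including the walk to its seed. Resolving a leaf costs $\bigO((m+1)^2(1+N_I)^2)$. Since $\Theta_I\le Q_I$ and $1+N_I\le2\Lambda|I|Q_I$, the work on a wide interval is
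\[
\lesssim(m+1)^2\,Q_I^2\,(w_m\wedge\Lambda|I|).
\]
This includes testing its two halves and, for $I=(0,1]$, the application of \emph{Refine}. An interval of length $2^{-l}$ is wide precisely when $Q_I^2>2^l/x$. The bound on the sixth moment of $Q_I$ gives
\[
\E[Q_I^2;\ I\text{ wide}]\lesssim1\wedge(x^24^{-l}).
\]
The case $l=0$ proves the first claim. Summing over all intervals, the expected cost is
\[
\lesssim(m+1)^2\sum_{l=0}^{\log_2\Lambda}\bigl((2^lw_m)\wedge\Lambda\bigr)\bigl(1\wedge(x^24^{-l})\bigr).
\]
The first bound follows from $\sum_{l\ge0}2^l(1\wedge(x^24^{-l}))\lesssim x\wedge x^2$. For the second, note that $2^lw_m\ge\Lambda$ for at most $m+1$ values of $l$, so that $\sum_l((2^lw_m)\wedge\Lambda)\lesssim(m+1)\Lambda$.
\end{proof}

\subsection{Summing the digits}

Digit $m$ has weight $2^{-m}$ in \eqref{eq:digits}, so its tolerance can grow almost like $2^m$. This saves a factor of about $4^m$ in \eqref{eq:two}, which offsets the factor $w_m^2$ in $w_mx$. Each of the first $k$ digits thus costs about the same, and later digits become geometrically cheaper. Accordingly, put
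\[
\kappa=k+1\ \text{ if }k<\infty,\qquad\kappa=1+\log\Lambda\ \text{ if }k=\infty .
\]
Given $\eta>0$, we run \emph{Digit}$(m,\eta_m)$ with $\eta_m=2^m\eta/(m+2)^2$. Digit $m$ can then be active only if
\begin{equation}\label{eq:screen}
13\,C_0\,(m+2)^4\,2^{-m/2}\sqrt\Lambda\,\Theta_\gamma^2>\eta .
\end{equation}
Hence only the first $\bigO(\ell(\eta)+\log\Lambda+\Theta_\gamma)$ digits need screening.

\begin{prop}\label{prop:component}
For every $\eta>0$ one can compute right-continuous piecewise linear functions at uniform distance at most $2\eta$ from $\widetilde Y$ and from $Y$, almost surely. Apart from screening, the expected costs are, respectively,
\[
\lesssim(\kappa\,\ell(\eta))^{21}\,\Lambda/\eta^2\qquad\text{and}\qquad\lesssim(\kappa\,\ell(\eta))^{21}\,\Lambda .
\]
If no digit is active, the approximation of $\widetilde Y$ is zero.
\end{prop}

\begin{proof}
Two piecewise linear functions can be added in time proportional to their numbers of pieces. We add the active digits in decreasing order of $m$, so that a piece of digit $m$ is handled at most $m+1$ times. This multiplies the bounds \eqref{eq:two} by $m+1$. Write $y=\Lambda/\eta^2$. The value of $x$ for digit $m$ is
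\[
x_m=C_0^2(m+2)^8\,w_m4^{-m}y .
\]
Note also that $\sum_m2^{-m}\eta_m\le\eta$ and $1+\log^+y\lesssim(1+\log\Lambda)\,\ell(\eta)$.

We approximate $\widetilde Y_t$ by
\[
\sum_{m\text{ active}}2^{-m}(\widehat P^m_t-\lambda_mt).
\]
For an inactive digit, the two assertions of Proposition~\ref{prop:layer} give $\sup_t|P^m_t-\lambda_mt|\le2\eta_m$. So the total error is at most $2\eta$. For an active digit we also compute $\lambda_m$, at cost $\bigO(w_m)$. Since $1\wedge x^2\le x\wedge x^2$, the first bound of \eqref{eq:two} covers this. The expected cost of digit $m$ is therefore
\[
\lesssim(m+1)^{19}\bigl(y\wedge(2^{-m}y^2)\bigr)\ \text{ for }m\le k,\qquad\lesssim(m+1)^{11}4^{-m}y\ \text{ for }m>k .
\]
The sum is $\lesssim(k+1)^{20}y$ if $k<\infty$, and $\lesssim(1+\log^+y)^{20}y$ if $k=\infty$.

For $Y$, let $M\ge0$ be the least integer with $2^{-M}N\le\eta$, and take
\[
\sum_{m\text{ active}}2^{-m}(\widehat P^m_t-tP^m_1)+t\sum_{m\le M}2^{-m}P^m_1 .
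\]
The first sum is within $\eta$ of $Y_t-tY_1$, and the second term is within $\eta$ of $tY_1$. To bound the cost of the first sum, use the second bound of \eqref{eq:two} for $m\le k$, and both bounds for $m>k$. Digit $m$ costs
\[
\lesssim(m+1)^{20}\Lambda\bigl(1\wedge(4^{-m}y^2)\bigr)\ \text{ for }m\le k,\qquad\lesssim(m+1)^{11}\Lambda\bigl(1\wedge(4^{-m}\eta^{-2})\bigr)\ \text{ for }m>k ,
\]
and these add up to $\lesssim(\kappa\,\ell(\eta))^{21}\Lambda$. The second term needs only \emph{Refine}, at cost
\[
\lesssim\Theta_\gamma\bigl\{(1+N)(1+(k\wedge M))^3+(1+M)^3\bigr\}.
\]
Here $N\le9\Lambda\Theta_\gamma^2$ and $M\lesssim\ell(\eta)+\log\Lambda+\Theta_\gamma$. As $(1+\log\Lambda)^3\lesssim\Lambda$, the mean of this cost is $\lesssim(\kappa\,\ell(\eta))^3\Lambda$.
\end{proof}

\subsection{The Brownian part}

We build a Brownian motion $W$ by L\'evy's midpoint construction, giving it a word $\gamma$ of its own. The value $W_1$ uses the seed at $\gamma{*}$. For every dyadic $I$, with address $u$, the midpoint displacement is $\frac12\sqrt{|I|}$ times the standard normal variable with seed at $\gamma0u{*}$.

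\begin{prop}\label{prop:bm}
For every $\eta>0$ one can compute a piecewise linear function that is almost surely at uniform distance at most $\eta$ from $W$, at expected cost $\lesssim1+\eta^{-2}$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:seeds}, the displacement on $I$ is at most $\sqrt{|I|}\,\Theta_I$. So $W$ is within
\[
\sqrt{|I|}\,\Theta_I\sum_{i\ge0}(i+1)2^{-i/2}\le12\sqrt{|I|}\,\Theta_I
\]
of its chord on $I$. Bisect intervals until this bound is at most $\eta$, and return the chords. A bisection costs $\bigO(\Theta_I)$. As in Proposition~\ref{prop:digit}, the expected cost is $\lesssim1+\sum_{l\ge0}2^l(1\wedge(\eta^{-4}4^{-l}))\lesssim1+\eta^{-2}$.
\end{proof}

\section{$\eps$-Strong simulation of the L\'evy path}\label{sec:levy}

\subsection{Components of the L\'evy measure}

For $j\ge1$ define the \emph{shells} $S_j^+=[2^{-j},2^{1-j})$ and $S_j^-=-S_j^+$, and let $\nu_j=\nu(S_j^+\cup S_j^-)$. The map $x\mapsto2^j|x|$ turns the restriction of $\nu$ to a shell into a measure on $[1,2)$. In general we take this measure as a single component of order $\infty$, with index $i=0$. The factor $\kappa$ is then of order at most $j$, and it is responsible for a logarithmic loss. Under (M) we avoid this loss by a finer decomposition.

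\begin{prop}\label{prop:monotone}
Assume (M), and let $k_j=\lceil\log_2(1+\nu_{j+1})\rceil$. The rescaled measure of the shell $S_j^\pm$ is the sum of a component of order $\infty$ and mass at most $2$, and of components of orders $k=0,\dots,k_j$ and masses at most $2^{2-k}\nu_{j+1}$.
\end{prop}

\begin{proof}
By symmetry, consider $S_j^+$. Let $f$ be the density of the image of $\nu|_{(0,1)}$ under $x\mapsto2^jx$, extended by zero to $(0,\infty)$. It is nonincreasing, so $f(1)\le2\int_{1/2}^1f\le2\nu_{j+1}$. On each cell $A$ of depth $k$, let $g_k$ be the average of $f$ over the adjacent interval $A+2^{-k}$. Monotonicity gives
\[
0=:g_{-1}\le g_0\le g_1\le\dots\le f\qquad\text{on }[1,2).
\]
If $A$ is a cell of depth at most $k$, then $\int_Ag_k=\int_{A+2^{-k}}f$. On deeper cells $g_k$ is constant. So the integral of $g_k$ over any cell takes one call to $\nu$. Furthermore,
\[
\int_1^2(f-g_k)\le\int_1^{1+2^{-k}}f\le2^{-k}f(1)\le2^{1-k}\nu_{j+1},
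\]
and this bound also holds for $k=-1$. The required components have densities $f-g_{k_j}$ and $g_k-g_{k-1}$, $0\le k\le k_j$.
\end{proof}

The component of order $\infty$ gets index $i=0$, and that of order $k$ gets index $i=k+1$. In both decompositions, the component with shell number $j$ and index $i$ has the word $\gamma=1^j{*}a1^i{*}$, where the letter $a\in\{0,1\}$ records the sign. The Brownian part has the word ${*}0{*}$. None of these words is a prefix of another, so the corresponding processes are independent. By \eqref{eq:index},
\begin{equation}\label{eq:crude}
i\lesssim j,\qquad\Lambda_\gamma\lesssim2^{pj},\qquad\Theta_\gamma\lesssim j\,\Theta_\varnothing ,
\end{equation}
where $\varnothing$ is the root of $\mathbb T$.

Let $V$ be an independent compound Poisson process carrying the jumps with $|x|\ge1$. By Proposition~\ref{prop:law} and the L\'evy--It\^o decomposition \cite[Section 19]{Sato}, a L\'evy process with the given triplet is obtained by setting, for $\eps=2^{-n}$,
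\begin{equation}\label{eq:LI}
X_t=b_\eps t+\sigma W_t+V_t+\sum_{\gamma:\,j\le n}\pm2^{-j}Y^\gamma_t+\sum_{\gamma:\,j>n}\pm2^{-j}\widetilde Y^\gamma_t .
\end{equation}
The signs are those of the shells. The series converges uniformly almost surely, and the right side does not depend on $n$.

\subsection{$\eps$-Strong algorithm}

At iteration $n$, the component $\gamma$ is given the tolerance
\begin{equation}\label{eq:tol}
\eta_\gamma=\frac{2^{j-n}}{256\,(1+|j-n|)^2(i+1)^2},\qquad\text{so that}\qquad\sum_\gamma2^{-j}\cdot2\eta_\gamma\le\frac\eps{16}.
\end{equation}
For $j>n$ we have $\eta_\gamma\gtrsim2^{j-n}j^{-4}$. By \eqref{eq:screen} and \eqref{eq:crude}, such a component can have an active digit only if $2^{(1-p/2)j}\lesssim2^nj^6\Theta_\varnothing^2$. There is thus a constant $C_1\ge1$, determined by $p$ and $C_\nu$, such that no digit is active in any shell with
\begin{equation}\label{eq:J}
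j>J:=C_1(n+\Theta_\varnothing).
\end{equation}
These shells need not be visited. The algorithm is given in Table~\ref{tab:main}. It starts by drawing $\Theta_\varnothing$ and the whole of $V$, and by setting $X^\downarrow(0)=-\infty$ and $X^\uparrow(0)=+\infty$.

\begin{table}[ht]
\caption{Iteration $n\ge1$ of the $\eps$-strong algorithm, with $\eps=2^{-n}$ and $\delta=\eps/8$}\label{tab:main}
\smallskip
\begin{tabular}{@{}p{\textwidth}@{}}
\hline
1. Approximate $\sigma W$ to within $\eps/16$, by Proposition~\ref{prop:bm}.\\
2. Apply Proposition~\ref{prop:component}, with tolerance $\eta_\gamma$, to $Y^\gamma$ for $j\le n$ and to $\widetilde Y^\gamma$ for $n<j\le J$.\\
3. Form the approximation $\widehat X$ of \eqref{eq:LI}. Add the nonzero terms of each shell in decreasing order of $i$, then the shells in decreasing order of $|j-n|$, then the first three terms of \eqref{eq:LI}.\\
4. Set $t_0=0$ and $t_{l+1}=\inf\{t\in(t_l,1]:|\widehat X_t-\widehat X_{t_l}|\ge3\delta\}$, with $\inf\emptyset=\infty$. Let $\bar X=\widehat X_{t_l}$ on $[t_l,t_{l+1})\cap[0,1]$.\\
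5. Return $X^\downarrow(n)=X^\downarrow(n-1)\vee(\bar X-4\delta)$ and $X^\uparrow(n)=X^\uparrow(n-1)\wedge(\bar X+4\delta)$.\\
\hline
\end{tabular}
\end{table}

\subsection{Convergence properties and cost}

The following estimates are essentially those of Pruitt \cite{Pru}. We include the proof in the form that we use. Here $X$ runs over $[0,\infty)$, and $\tau_r=\inf\{t:|X_t|\ge r\}$.

\begin{prop}\label{prop:pruitt}
For $r,t>0$,
\[
h(r)\le12\,h(2r),\qquad\Prob[\tau_r\le t]\le4t\,h(r),\qquad\E[\tau_r]\le7/h(2r).
\]
\end{prop}

\begin{proof}
Put $v_r=\sigma^2+\int_{|x|<r}x^2\nu(\dd x)$ and $q(r)=\bar\nu(r)+v_r/r^2$, so that $h(r)=q(r)+|b_r|/r$. The first inequality follows from $q(r)\le4q(2r)$ and $|b_r-b_{2r}|\le2r\,q(r)$.

Until its first jump of size at least $r$, the process $X$ equals $b_rt$ plus a martingale of variance $v_rt$. If $t|b_r|\ge r/2$, the second inequality is trivial. Otherwise Kolmogorov's inequality gives $\Prob[\tau_r\le t]\le t\bar\nu(r)+4tv_r/r^2$.

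A jump of size at least $2r$ forces an exit from $(-r,r)$, so $\bar\nu(2r)\E[\tau_r]\le1$. Remove these jumps to get a process $X'$, whose exit time satisfies $\tau'\ge\tau_r$. Let $T=t\wedge\tau'$, so that $|X'_T|\le3r$. Optional stopping gives $|b_{2r}|\E[T]\le3r$. It\^o's formula for $(X')^2$ gives
\[
v_{2r}\E[T]\le9r^2+2r|b_{2r}|\E[T]\le15r^2 .
\]
Letting $t\to\infty$, we obtain $h(2r)\E[\tau_r]\le1+\frac32+\frac{15}4<7$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume \eqref{eq:index}. Almost surely every iteration of Table~\ref{tab:main} terminates, and the output satisfies \eqref{eq:nested} and \eqref{eq:width}. Let $\K_n$ be the total cost of the first $n\ge1$ iterations, and $\eps=2^{-n}$. There are an absolute constant $c$ and a constant $C$ independent of $n$ such that
\begin{equation}\label{eq:general}
\E[\K_n]\le C\Bigl\{\frac{\sigma^2}{\eps^2}+\frac{|b_\eps|}{\eps}+n^c\Bigl(1+\int\Bigl(1\wedge\frac{x^2}{\eps^2}\Bigr)\nu(\dd x)\Bigr)\Bigr\}\le C\,n^c\bigl(1+h(\eps)\bigr).
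\end{equation}
If $\sigma>0$, or if (M) holds, then
\begin{equation}\label{eq:sharp}
\E[\K_n]\le C\,h(\eps).
\end{equation}
\end{thm}

\begin{proof}
\emph{Enclosure.} For $j>J$ the approximation in Proposition~\ref{prop:component} is zero. So every component, visited or not, is approximated to within $2\eta_\gamma$. By \eqref{eq:tol} and Step~1, $\|\widehat X-X\|\le\delta$. Step~4 gives $\|\bar X-X\|\le4\delta$, and Step~5 then gives \eqref{eq:nested} and \eqref{eq:width}. Termination will follow from the finiteness of the expected cost.

For the rest of the proof, $c$ is an absolute exponent that may increase from line to line. Put
\[
a(n)=\sigma^24^n+2^n|b_{2^{-n}}|,\qquad H_c(n)=\sum_{j\ge1}(1+|j-n|)^c\,(1+\nu_j)\,(1\wedge4^{n-j}).
\]
Observe that $H_c(n)\gtrsim n^{c+1}$ and $1+h(2^{-n})\lesssim a(n)+H_0(n)$.

\emph{Screening.} By \eqref{eq:crude}, iteration $n$ visits $\bigO(J^2)$ components. Each is reached in $\bigO(J)$ operations and has $\bigO(J^2)$ digits to screen. The expected cost is $\lesssim\E[J^4]\lesssim n^4\lesssim H_3(n)$.

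\emph{Steps 1--3.} The first three terms of \eqref{eq:LI} cost $\lesssim1+\sigma^24^n$ in mean. Write $d=1+|j-n|$. In Step~3 each piece coming from a component is handled $\bigO(d+i)$ times. Also, $\ell(\eta_\gamma)\lesssim d(i+1)$ and $\eta_\gamma^{-2}\lesssim d^4(i+1)^44^{n-j}$. By Proposition~\ref{prop:component}, the expected cost due to $\gamma$ is
\begin{equation}\label{eq:gamma}
\lesssim\bigl(d\,(i+1)\,\kappa_\gamma\bigr)^c\,\Lambda_\gamma\,(1\wedge4^{n-j}).
\end{equation}
We sum this over all components, so the dependence between $J$ and the seeds plays no role.

In the general decomposition, $i=0$, $\Lambda_\gamma\le2(1+\nu_j)$ and $\kappa_\gamma\lesssim j\le nd$. The sum of \eqref{eq:gamma} is then $\lesssim n^cH_c(n)$.

Under (M), the component with $i=0$ has $\Lambda_\gamma\le2$, so its $\kappa_\gamma$ is bounded. The component of order $k\le k_j$ has $\kappa_\gamma=i=k+1$. It also has $\Lambda_\gamma\lesssim2^{-k}(1+\nu_{j+1})$, because $2^{k_j}\le2(1+\nu_{j+1})$. Within a shell, therefore,
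\[
\sum_i\bigl((i+1)\kappa_\gamma\bigr)^c\Lambda_\gamma\lesssim1+\nu_{j+1},
\]
and the sum of \eqref{eq:gamma} is $\lesssim H_c(n)$.

\emph{Steps 4 and 5.} One pass through $\widehat X$ finds the times $t_l$. Its cost is proportional to their number plus the number of pieces of $\widehat X$, and the latter has been counted already. Let $s_0=0$ and $s_{m+1}=\inf\{t>s_m:|X_t-X_{s_m}|\ge\delta/2\}$. Whenever $t_{l+1}\le1$ we have $|X_{t_{l+1}}-X_{t_l}|\ge3\delta-2\delta=\delta$, so $(t_l,t_{l+1}]$ contains some $s_m$. The gaps $s_{m+1}-s_m$ are i.i.d. By Proposition~\ref{prop:pruitt}, each exceeds $1/(8h(\delta/2))$ with probability at least $1/2$. Hence $\bar X$ has $\lesssim1+h(\delta/2)\lesssim1+h(\eps)$ steps in mean. The cost of Step~5 is proportional to the number of steps produced in iterations $1,\dots,n$.

\emph{Summing over iterations.} Interchanging the order of summation shows that
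\[
\sum_{n'\le n}H_c(n')\lesssim H_{c+1}(n).
\]
Moreover $|b_{2^{-n'}}|\le|b_{2^{-n}}|+\sum_{n'<j\le n}2^{1-j}\nu_j$, and so $\sum_{n'\le n}a(n')\lesssim a(n)+H_0(n)$. We apply these two bounds once for Steps 1--4 and twice for Step~5. The result is
\begin{equation}\label{eq:total}
\E[\K_n]\lesssim a(n)+n^cH_c(n)\ \text{ in general},\qquad\E[\K_n]\lesssim a(n)+H_c(n)\ \text{ under (M)}.
\end{equation}

\emph{Comparison with $h$.} If $j>4n/(2-p)$, then \eqref{eq:index} gives $(1+\nu_j)4^{n-j}\lesssim2^{-(2-p)j/2}$. These terms contribute $\bigO(1)$ to $H_c(n)$. In the remaining terms $1+|j-n|\lesssim n$. Therefore
\[
H_c(n)\lesssim n^c\Bigl(n+\int\bigl(1\wedge x^2/\eps^2\bigr)\nu(\dd x)\Bigr),
\]
which proves \eqref{eq:general}. By \eqref{eq:index}, the integral is $\bigO(\eps^{-p})$. If $\sigma>0$, the term containing $n^c$ in the first bound of \eqref{eq:general} is thus $\bigO(\sigma^2/\eps^2)$, and \eqref{eq:sharp} follows.

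Finally assume (M), and fix $0<\theta<\alpha\wedge(2-\alpha)$. Potter's bound \cite[Theorem 1.5.6]{BGT} for the regularly varying function $1+\bar\nu$ states that
\[
1+\bar\nu(2^{-j})\lesssim\bigl(1+\bar\nu(2^{-n})\bigr)\,2^{\alpha(j-n)+\theta|j-n|},\qquad j,n\ge1 .
\]
Since $\nu_j\le\bar\nu(2^{-j})$, the terms of $H_c(n)$ are dominated by a series that decays geometrically on both sides of $j=n$. So $H_c(n)\lesssim1+\bar\nu(\eps)\lesssim h(\eps)$, and \eqref{eq:total} gives \eqref{eq:sharp}.
\end{proof}

\subsection{Optimality}

Writing down a step costs at least one operation. The next result is therefore a lower bound for every algorithm that encloses $X$ by step functions. It asks for neither nesting nor a uniform bound on the gap.

\begin{prop}\label{prop:lower}
Let $X$ be any real L\'evy process. Suppose that $L\le X\le U$ on $[0,1]$ almost surely, where $L$ and $U$ are constant on each interval of a random partition of $[0,1]$ into $K$ intervals. If $\E\int_0^1(U_t-L_t)\,\dd t\le\eps$, then
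\[
\E[K]\ge\frac{h(8\eps)}{56}\ge\frac{h(\eps)}{56\cdot12^3}.
\]
\end{prop}

\begin{proof}
Let $M=\lfloor h(8\eps)/28\rfloor$. As $K\ge1$, we may assume $M\ge1$. Cut $[0,1]$ into $M$ open blocks of length $1/M$. By Proposition~\ref{prop:pruitt} and Markov's inequality, $\Prob[\tau_{4\eps}\ge1/M]\le1/4$. Using right-continuity at the left end of a block, we see that $X$ oscillates by at least $4\eps$ on each block with probability at least $3/4$. At most $K-1$ blocks contain a point of the partition. On any other block, $U-L$ is constant and at least the oscillation of $X$. Hence
\[
\eps\ge\frac{4\eps}{M}\Bigl(\frac{3M}4-\E[K]+1\Bigr),
\]
that is, $\E[K]\ge1+M/2\ge h(8\eps)/56$. The second inequality follows from $h(r)\le12h(2r)$.
\end{proof}

\section{Distributions and their simulation}\label{sec:dist}

It remains to prove Proposition~\ref{prop:seeds}. The parameters of a count are not known until the coarser counts have been drawn, whereas its bound is needed beforehand. The bound must therefore come from a variable whose law does not involve these parameters.

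\subsection{Rejection sampling with a deadline}

Fix $q=2^{-13}$, and let $G$ be geometric, with $\Prob[G>l]=(1-q)^l$ for $l\ge0$.

\begin{prop}\label{prop:deadline}
Let $g$ be a probability density, computable at cost $\bigO(1)$, such that
\begin{equation}\label{eq:sandwich}
\tfrac1{32}\,\mathrm I_{[0,1/4]}(x)\le g(x)\le\mathrm e^{3/2-|x|}.
\end{equation}
From $G$ and independent uniform variables one can compute, at cost $\bigO(G)$, a variable $\xi$ with density $g$ and with $|\xi|\le G$.
\end{prop}

\begin{proof}
Set $q'=2q/(1+q)$ and
\[
\varphi(x)=\frac12\Bigl(\frac{1-q}2\Bigr)^{\lfloor|x|\rfloor+1},\qquad\psi(x)=\frac{4q'\bigl(32g(x)-\mathrm I_{[0,1/4]}(x)\bigr)}{\varphi(x)} .
\]
Since $\varphi(x)\ge\frac12\mathrm e^{-1-|x|}$, we have $0\le\psi\le256\,\mathrm e^{5/2}q'<1$.

Start a counter at $l=0$ and perform at most $G-1$ steps. In a step, toss a fair coin. On heads, increase $l$ by one. On tails, propose $x=\pm(l+U)$, with a fair sign and $U$ uniform on $(0,1)$. Return $x$ with probability $\psi(x)$, and otherwise reset $l$ to $0$. If the steps run out, return a uniform point of $[0,1/4]$. The bounds on the cost and on $|\xi|$ are immediate.

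Because $G$ is geometric, the procedure is interrupted before each step independently with probability $q$. The runs between resets are therefore i.i.d. A run ends in a proposal with sub-density $\varphi$, and it is interrupted with probability $1-\int\varphi=q'$. So a run returns a value with sub-density
\[
\varphi\psi+4q'\,\mathrm I_{[0,1/4]}=128\,q'g .
\]
The value eventually returned thus has density $g$.
\end{proof}

\subsection{The admissible laws}

The centred normal density with $g(0)=1$ satisfies \eqref{eq:sandwich}. A fixed multiple of $\xi$ is then standard normal.

The three discrete laws have log-concave mass functions $(\pi_z)$ and explicit modes. Let $z_0$ be a mode and $\pi_*=\pi_{z_0}$. We use Devroye's inequality \cite{Dev87},
\begin{equation}\label{eq:devroye}
\pi_{z_0+l}\le\pi_*\,\mathrm e^{1-\pi_*|l|},\qquad l\in\mathbb Z .
\end{equation}
To check it, let $l\ge1$ and $\pi_{z_0+l}=\pi_*\mathrm e^{-t}$. Log-concavity gives
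\[
1\ge\pi_*\sum_{i=0}^{l-1}\mathrm e^{-ti/l}\ge\pi_*l\int_0^1\mathrm e^{-tu}\,\dd u\ge\frac{\pi_*l}{1+t},
\]
and negative $l$ is treated in the same way.

Let $[\cdot]$ denote the nearest integer, and put $g(x)=\pi_{z_0+[x/\pi_*]}/\pi_*$. This is a probability density, it is monotone on each half-line, and by \eqref{eq:devroye} it is at most $1\wedge\mathrm e^{3/2-|x|}$. If $g(1/4)<1/32$, then
\[
\int_0^\infty g\le\frac14+\int_0^\infty\Bigl(\frac1{32}\wedge\mathrm e^{3/2-x}\Bigr)\dd x=\frac14+\frac{5/2+\log32}{32}<\frac12 .
\]
The same applies on the negative half-line, and the two masses cannot both be below $1/2$. So one of $g(x)$ and $g(-x)$ satisfies \eqref{eq:sandwich}, and one evaluation identifies it. Proposition~\ref{prop:deadline}, followed if necessary by a change of sign, gives $\xi$ with density $g$. Then $Z=z_0+[\xi/\pi_*]$ has law $\pi$.

We have $|Z-z_0|\le G/\pi_*+1/2$. Taking expectations gives $|\bar z-z_0|\lesssim1/\pi_*$. Chebyshev's inequality gives $3/4\le(4s+1)\pi_*$. For all admissible laws, therefore,
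\begin{equation}\label{eq:dev}
|Z-\bar z|\le C_2\,G\,(1+s),
\end{equation}
with an absolute constant $C_2$.

\subsection{Sampling the bounds on the tree}

\begin{proof}[Proof of Proposition~\ref{prop:seeds}]
Let $E_v$, $v\in\mathbb T$, be independent standard exponential variables, and set
\[
G_v=\Bigl\lceil\frac{\log(1-\mathrm e^{-E_v})}{\log(1-q)}\Bigr\rceil .
\]
These are independent copies of $G$, and $G_v\lesssim1+\log^+(1/E_v)$. The seed $\omega_v$ consists of $G_v$ and an independent sequence of uniform variables, drawn as needed. With the map $Z$ just constructed, (i) holds.

Define
\[
T_v=\inf\bigl\{6^{|u|-|v|}E_u:\ v\text{ is a prefix of }u\bigr\},\qquad\Theta_v=C_3\bigl(1+\log_6^+(1/T_v)\bigr),
\]
where $u=v$ is allowed and $C_3\ge1$ is a constant. The variable $T_v$ is exponential with rate $\sum_{l\ge0}3^l6^{-l}=2$, and
\begin{equation}\label{eq:min}
T_v=\min\{E_v,\ 6T_{v0},\ 6T_{v1},\ 6T_{v*}\}.
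\end{equation}
So $\Theta$ increases by at most $C_3$ from a vertex to a child. As $\Theta_v\ge C_3$, this gives (ii). Since $E_v\ge T_v$, we have $G_v\lesssim\Theta_v/C_3$. For $C_3$ large enough, (iii) follows from \eqref{eq:dev}.

The four terms in \eqref{eq:min} are independent exponential variables with rates $1,\frac13,\frac13,\frac13$. Given $T_v$, they are sampled as follows. Choose one of them with probability proportional to its rate and set it equal to $T_v$. Set each of the others equal to $T_v$ plus an independent exponential variable of its own rate. This is the visit to $v$, and it costs $\bigO(1)$. The variables attached to vertices outside the subtree of $v$ depend on that subtree only through $T_v$. So drawing $T_\varnothing$, and then applying this rule with independent randomness at each vertex, reproduces the joint law. The order of the visits is immaterial. Together with the cost bound of Proposition~\ref{prop:deadline}, this proves (iv).
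\end{proof}

\section{Application: Unbiased estimation for L\'evy functionals}\label{sec:app}

Nested enclosures yield unbiased estimators by comparison with an independent random threshold, as in \cite[Section 6]{BPR}. Let $\Phi$ be a measurable functional of the path with values in $[0,1]$ and with $|\Phi(x)-\Phi(y)|\le\|x-y\|$. Suppose that it can be evaluated on a step function in time proportional to the number of steps. The Asian put $\Phi(x)=(1-\int_0^1\mathrm e^{x_t}\dd t)^+$ is an example.

Draw an independent uniform variable $R$, and run Table~\ref{tab:main} until the first $n$ with
\[
|\Phi(X^\downarrow(n))-R|>2^{-n}.
\]
At that point $\Phi(X)$ and $\Phi(X^\downarrow(n))$ lie on the same side of $R$. We have thus obtained $\mathrm I_{\Phi(X)>R}$, whose mean is $\E[\Phi(X)]$.

\begin{prop}
Assume \eqref{eq:index}, and suppose that $h(r)=\bigO(r^{-\beta})$ as $r\to0$ for some $\beta>0$. Then the cost $\K$ of the estimator satisfies $\E[\K^\theta]<\infty$ for every $\theta\in(0,1]$ with $\theta<1/\beta$.
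\end{prop}

\begin{proof}
Given all the randomness other than $R$, iteration $n$ is reached with probability at most $2^{2-n}$. If it is the last one, then $\K\lesssim\K_n$. By Jensen's inequality and Theorem~\ref{thm:main},
\[
\E[\K^\theta]\lesssim\sum_{n\ge1}2^{-n}\,\E[\K_n]^\theta\lesssim\sum_{n\ge1}n^{c\theta}\,2^{-(1-\theta\beta)n}<\infty .\qedhere
\]
\end{proof}

For Brownian motion this gives the moments of order below $1/2$, in agreement with the tail estimate in \cite[Section 6.2]{BPR}. For a strictly $\alpha$-stable process it gives the moments of order below $1/\alpha$ when $\alpha\ge1$, and a finite mean cost when $\alpha<1$.

\section{Conclusions}\label{sec:conc}

Pruitt's function measures how many steps are needed to enclose a L\'evy path with a given gap. We have shown that such enclosures can be sampled exactly, and refined indefinitely, at an expected cost of the same order if $\sigma>0$ or (M) holds. For every other L\'evy measure of index below $2$, at most a power of $\log(1/\eps)$ is lost.

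Three questions are left open. We do not know whether the logarithmic factor can be removed for all L\'evy measures. Measures of index $2$ are not covered, since we bound the distant shells one at a time and make no use of cancellation between them. The balance between the $2^m$ cells and the weight $2^{-m}$ of a digit is particular to one dimension, so general jumps in $\mathbb R^d$ call for another idea. Finally, our constants were chosen to keep the proofs short. They are large, and we have not tested an implementation.

\end{document}
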